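\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\dTV}{d_{\mathrm{TV}}}
\newcommand{\ind}{\mathbf{1}}

\title{Verifying Approximate Equilibrium in Auctions\\ without Uniform Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exact equilibria are unknown for most auctions, so one would like to certify from samples that given bidding strategies are nearly in equilibrium. The main theorem of Pieroth and Sandholm (2024) provides such a certificate for interdependent priors. Its proof rests on uniform convergence for function classes of bounded pseudo-dimension. We give a proof of less than a page whose only concentration bound is Hoeffding's inequality. It fixes one near-optimal deviation before the samples are drawn and analyzes that deviation alone. The pseudo-dimension disappears from the bound, and the confidence improves from $1-4\delta$ to $1-3\delta$. The same idea proves their \textit{ex interim} theorem for independent priors. We also correct one constant. The main theorem is printed with coefficient $1$ on its total variation term, whereas the lemma behind it gives $2$. We prove the printed coefficient for first-price single-item, discriminatory, and uniform-price auctions. We prove the coefficient $2$ in general, and show that every smaller coefficient fails for first-price combinatorial auctions.
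\end{abstract}

\section{Introduction}

In many auctions used in practice, bidders gain by bidding strategically. The standard prediction of their behavior is a \textit{Bayesian Nash equilibrium (BNE)}, but closed forms are rare, and one often has only a numerically computed candidate. The quality of a candidate is measured by its \emph{utility loss}, the most that one agent can gain by deviating. If every agent's loss is at most $\varepsilon$, the candidate is an $\varepsilon$-BNE.

\citet{PS24} showed how to bound this loss from samples. They partition each agent's observation space into cells and, in each cell, search a finite grid for the bid with the highest average utility. Their main result, Theorem~6.8, bounds the \textit{ex ante} loss by the resulting empirical gain plus error terms for the partition, the sampling, and the grid.

Their proof approximates the best-response utility in four stages and estimates the candidate's utility separately. It uses their Theorems~6.2--6.5, their Lemma~6.7, two appendix lemmas, and a uniform convergence theorem from learning theory. To evaluate the bound, one must also bound a pseudo-dimension for each mechanism.

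\subsection{Contributions}

We give a direct proof of a stronger inequality (Theorem~\ref{thm:main}) for the same estimator under the same dispersion assumption. The proof consists of an averaging argument, two applications of Hoeffding's inequality, and the rounding of one bid per cell. No measure of the complexity of the utility functions occurs in the proof or in the result. Corollary~\ref{cor:PS} puts the inequality in the original form. Theorem~\ref{thm:interim} does the same for the \textit{ex interim} guarantee, Theorem~5.3 of \citet{PS24}.

One constant in the original statement needs a correction. Let $\tau_k$ be the largest total variation distance between two conditional priors in cell $k$. Theorem~6.3 of \citet{PS24} charges $2\tau_k$ for bidding a constant in that cell. Their Theorem~6.8 invokes this result but charges only $\tau_k$. Our proof gives $\Delta\tau_k$, where $\Delta\le2$ is the most that an agent can change its \textit{ex post} utility by changing its bid. Three of their four mechanisms have $\Delta\le1$, and for these we obtain the theorem exactly as printed. For the fourth, the first-price combinatorial auction, the printed inequality is false and $2$ is the optimal coefficient (Theorem~\ref{thm:sharp}).

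\textbf{Key ideas}
A certificate is one-sided: it fails only if the samples \emph{understate} the gain from deviating. If the samples overrate some poor bid, the certificate becomes more cautious but stays valid. It is therefore enough that one near-optimal deviation is not underrated. We can choose that deviation from the prior alone, so Hoeffding's inequality applies to it. The verifier never needs to know which deviation we chose.

The order of the steps also matters. We replace the unknown cell probabilities by sample frequencies first, while the quantities they multiply are still deterministic. The same application of Hoeffding's inequality estimates the candidate's utility. Everything else happens inside a single cell.

\section{Related research}

We describe the closest work and the origin of each ingredient.

\textbf{Sampling-based verification}
\citet{BSV19} estimate how far a mechanism is from incentive compatible. They combine pseudo-dimension bounds with the notion of dispersion due to \citet{BDV18}. \citet{PS24} extend the method to strategic bidding and interdependent priors. We take the model, the estimators, and the use of total variation within cells from them, and we know of no proof of their main theorem other than their own. Our rounding step, Lemma~\ref{lem:round} and its use in Theorem~\ref{thm:interim}, is the argument of these papers. What we change is the statistical analysis and the treatment of constant bids.

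\textbf{Confidence bounds in stochastic programming}
It is classical that the optimum of a sample average gives a one-sided bound on the true optimum, because it is at least as good as the sample average at a true optimizer. \citet{MMW99} and \citet{BM06} use this to obtain asymptotic confidence intervals for optimality gaps. \citet[Proposition~1]{GJN17} give finite-sample bounds for convex programs, and their bound in this direction does not depend on the dimension. We apply this principle to equilibrium verification.

\textbf{Value of information}
The loss from bidding a constant in a cell is the value of learning the exact observation. Bounds on such a value by the distance between posterior and prior are well known; see \citet{DG20}. We obtain the coefficient $\Delta$ by letting two observations exchange their bids. This is the familiar device of adding two incentive comparisons, as in \citet{M81}.

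\section{Preliminaries}

This section fixes the notation and states the elementary facts that we use.

\subsection{The model}

There are $n$ agents. Agent $i$ has an observation $o_i\in\mathcal{O}_i$ and a possibly unobserved valuation $\theta_i\in\Theta_i$, both in subsets of Euclidean space. The profile $(o,\theta)$ is drawn from a prior $F$. Agent $i$ submits a bid in $\mathcal{A}_i=[0,1]^m$, and the mechanism determines its utility $u_i(\theta_i,b_i,b_{-i})\in[-1,1]$. A strategy is a map $\mathcal{O}_i\to\mathcal{A}_i$. All sets and maps are measurable. We write
\[
\Delta:=\sup_{i,\theta_i,b_i,b_i',b_{-i}}\bigl|u_i(\theta_i,b_i,b_{-i})-u_i(\theta_i,b_i',b_{-i})\bigr|\le 2 .
\]

Fix the strategy profile $\beta$ to be verified. The \textit{ex interim} utility of a bid $b$ and the \textit{ex ante} utility of a strategy $\sigma$ are
\[
\hat u_i(o_i,b):=\E\bigl[u_i(\theta_i,b,\beta_{-i}(o_{-i}))\mid o_i\bigr],
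\qquad
\tilde u_i(\sigma):=\E\bigl[\hat u_i(o_i,\sigma(o_i))\bigr].
\]
The corresponding utility losses are
\[
\hat\ell_i:=\sup_{o_i,b}\,\bigl[\hat u_i(o_i,b)-\hat u_i(o_i,\beta_i(o_i))\bigr],
\qquad
\tilde\ell_i:=\sup_\sigma\tilde u_i(\sigma)-\tilde u_i(\beta_i).
\]

The data are $N$ independent draws $(o^{(j)},\theta^{(j)})$ from $F$, together with the bids $\beta(o^{(j)})$. Each agent has a $w_i$-grid $\mathcal{G}_i\subset[0,1]^m$, that is, a finite set within $\ell_1$-distance $w_i$ of every point of the cube. Throughout, $\delta\in(0,1)$.

\subsection{Concentration, total variation, and dispersion}

Put $r(M,\alpha):=\sqrt{\frac{2}{M}\log\frac1\alpha}$.

\begin{theorem}[{\citealp[Theorem~2]{H63}}]\label{thm:hoeffding}
Let $X_1,\dots,X_M$ be i.i.d.\ with values in $[-c,c]$, and let $\alpha\in(0,1)$. With probability at least $1-\alpha$, we have $\E X_1\le\frac1M\sum_jX_j+c\,r(M,\alpha)$.
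\end{theorem}

The suprema that define the losses need not be attained. We will approach them to within
\[
\eta:=2r\bigl(N,\tfrac{\delta}{2n}\bigr)-2r\bigl(N,\tfrac{\delta}{n}\bigr)>0 .
\]

For probability measures $\mu$ and $\nu$, let $\dTV(\mu,\nu):=\sup_A|\mu(A)-\nu(A)|$. The positive and negative parts of $\mu-\nu$ each have mass $\dTV(\mu,\nu)$, so
\begin{equation}\label{eq:tv}
\int g\,d(\mu-\nu)\le 2\|g\|_\infty\,\dTV(\mu,\nu).
\end{equation}

\begin{definition}[\citealp{BDV18}]
Functions $f_1,\dots,f_M:[0,1]^m\to[-1,1]$ are \emph{piecewise $L$-Lipschitz and $(w,v)$-dispersed} if each $f_j$ is $L$-Lipschitz in the $\ell_1$-norm on every piece of some partition $\mathcal{P}_j$, and every $\ell_1$-ball of radius $w$ meets more than one piece of $\mathcal{P}_j$ for at most $v$ indices $j$.
\end{definition}

Since $v$ bounds a number of indices, we take $v\le M$. This convention plays no role when $Lw\le2$.

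\begin{lemma}\label{lem:round}
For such functions and $\|b-b'\|_1\le w$,
\[
\frac1M\sum_{j=1}^M|f_j(b)-f_j(b')|\le\frac{M-v}{M}Lw+\frac{2v}{M}.
\]
\end{lemma}

\begin{proof}
Every summand is at most $2$. For all but at most $v$ indices, $b$ and $b'$ lie in the same piece, and the summand is at most $\lambda:=\min\{Lw,2\}$. The average is thus at most $\lambda+(2-\lambda)\frac vM=\frac{M-v}{M}\lambda+\frac{2v}{M}$.
\end{proof}

\section{Verification under independent priors}\label{sec:independent}

We begin with the case in which the idea is easiest to see. Section~\ref{sec:interdependent} does not depend on it. Here the valuations are independent, $o_i=\theta_i\in[0,1]^m$, and each $\beta_i$ is $L_{\beta_i}$-Lipschitz in the $\ell_1$-norm. Write
\[
\bar u_i(\theta,b):=\frac1N\sum_{j=1}^N u_i\bigl(\theta,b,\beta_{-i}(\theta^{(j)}_{-i})\bigr).
\]

\begin{assumption}\label{ass:independent}
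For each of the two choices $x_i=w_i$ and $x_i=L_{\beta_i}w_i$, the following holds with probability at least $1-\delta$. For every $i$, the $N$ summands of $\bar u_i$ are piecewise $L_i$-Lipschitz and $(x_i,v_i(x_i))$-dispersed, both in $b$ for every fixed $\theta$ and in $\theta$ for every fixed $b$.
\end{assumption}

\begin{theorem}\label{thm:interim}
Let $\hat\varepsilon_i(x):=\frac{N-v_i(x)}{N}L_ix+\frac{2v_i(x)}{N}$. Under Assumption~\ref{ass:independent}, with probability at least $1-3\delta$, every agent $i$ satisfies
\[
\hat\ell_i\le\max_{p,q\in\mathcal{G}_i}\bigl[\bar u_i(p,q)-\bar u_i(p,\beta_i(p))\bigr]
+2r\bigl(N,\tfrac{\delta}{2n}\bigr)+3\hat\varepsilon_i(w_i)+\hat\varepsilon_i(L_{\beta_i}w_i).
\]
\end{theorem}

\begin{proof}
Before sampling, choose $(\theta,b)$ with $\hat u_i(\theta,b)-\hat u_i(\theta,\beta_i(\theta))\ge\hat\ell_i-\eta$. Theorem~\ref{thm:hoeffding} with $c=2$ gives, with probability at least $1-\delta/n$,
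\[
\hat\ell_i\le\bar u_i(\theta,b)-\bar u_i(\theta,\beta_i(\theta))+2r\bigl(N,\tfrac{\delta}{2n}\bigr).
\]
Take grid points $p$ and $q$ within distance $w_i$ of $\theta$ and $b$, respectively. On the two dispersion events, Lemma~\ref{lem:round}, applied to one argument at a time, gives
\[
\bar u_i(\theta,b)\le\bar u_i(p,q)+2\hat\varepsilon_i(w_i),\qquad
\bar u_i(\theta,\beta_i(\theta))\ge\bar u_i(p,\beta_i(p))-\hat\varepsilon_i(w_i)-\hat\varepsilon_i(L_{\beta_i}w_i).
\]
Substitute these bounds. Over all agents, the failure probability is at most $n\cdot\delta/n+2\delta$.
\end{proof}

This is Theorem~5.3 of \citet{PS24} with its pseudo-dimension term deleted.

\section{Verification under interdependent priors}\label{sec:interdependent}

Now $F$ and $\beta$ are arbitrary. For each agent, fix a partition of $\mathcal{O}_i$ into at most $K$ cells $B_k$. Cells of probability zero are ignored. The following notation refers to one agent $i$, whose index we mostly suppress.

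Write $o=o_i$ for what the agent sees and $y=(\theta_i,o_{-i})$ for what it must predict. Let $F_o$ be the conditional law of $y$ given $o$, and set
\[
f(b,y):=u_i\bigl(\theta_i,b,\beta_{-i}(o_{-i})\bigr),\qquad
\tau_k:=\sup_{o,o'\in B_k}\dTV(F_o,F_{o'}).
\]
Thus $\hat u_i(o,b)=\int f(b,y)\,F_o(dy)$. Let $J_k:=\{j:o^{(j)}\in B_k\}$ and $N_k:=|J_k|$. The verifier computes
\[
G_k:=\max_{b\in\mathcal{G}_i}\frac1{N_k}\sum_{j\in J_k}f(b,y^{(j)}),\qquad
U:=\frac1N\sum_{j=1}^Nf\bigl(\beta_i(o^{(j)}),y^{(j)}\bigr),
\]
and estimates the loss by $\sum_k\frac{N_k}{N}G_k-U$. Sums over $k$ omit cells with $N_k=0$. The only assumption is Assumption~6.6 of \citet{PS24}.

\begin{assumption}\label{ass:interdependent}
With probability at least $1-\delta$, for every agent $i$ and each of its cells, the functions $f(\,\cdot\,,y^{(j)})$, $j\in J_k$, are piecewise $L_i$-Lipschitz and $(w_i,v_k)$-dispersed.
\end{assumption}

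The sampling error and the grid error of cell $k$ are
\[
r_k:=r\bigl(N_k,\tfrac{\delta}{nK}\bigr),\qquad
\tilde\varepsilon_k:=\frac{N_k-v_k}{N_k}L_iw_i+\frac{2v_k}{N_k}.
\]

\subsection{Bounding the \textit{ex ante} utility loss via a single deviation}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:interdependent}, with probability at least $1-3\delta$, every agent $i$ satisfies
\[
\tilde\ell_i\le\sum_k\frac{N_k}{N}\min\bigl\{1,\;G_k+\Delta\tau_k+r_k+\tilde\varepsilon_k\bigr\}-U+2r\bigl(N,\tfrac{\delta}{2n}\bigr).
\]
\end{theorem}

\begin{proof}
Fix $i$. Before sampling, choose a strategy $\sigma$ with $\tilde u_i(\sigma)-\tilde u_i(\beta_i)\ge\tilde\ell_i-\eta$. Denote the values in cell $k$ of this strategy and of a constant bid $b$ by
\[
V_k:=\E[f(\sigma(o),y)\mid o\in B_k],\qquad W_k(b):=\E[f(b,y)\mid o\in B_k].
\]

\emph{One bid per cell.} For $o,o'\in B_k$, inequality~\eqref{eq:tv} gives
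\begin{multline*}
\hat u_i(o,\sigma(o))-\hat u_i(o,\sigma(o'))+\hat u_i(o',\sigma(o'))-\hat u_i(o',\sigma(o))\\
=\int\bigl[f(\sigma(o),y)-f(\sigma(o'),y)\bigr]\,(F_o-F_{o'})(dy)\le2\Delta\tau_k .
\end{multline*}
Average over $o$ and $o'$, drawn independently from the law of the observation given $B_k$. The result is $2V_k-2\,\E W_k(\sigma(o'))\le2\Delta\tau_k$. Hence some bid $b_k$, which does not depend on the samples, satisfies
\begin{equation}\label{eq:constant}
V_k\le W_k(b_k)+\Delta\tau_k .
\end{equation}

\emph{Sampling step.} Let $k(j)$ be the cell of $o^{(j)}$. The variables $V_{k(j)}-f(\beta_i(o^{(j)}),y^{(j)})$ are i.i.d., lie in $[-2,2]$, and have mean $\tilde u_i(\sigma)-\tilde u_i(\beta_i)\ge\tilde\ell_i-\eta$. By Theorem~\ref{thm:hoeffding}, with probability at least $1-\delta/n$,
\begin{equation}\label{eq:global}
\tilde\ell_i\le\sum_k\frac{N_k}{N}V_k-U+2r\bigl(N,\tfrac{\delta}{2n}\bigr).
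\end{equation}
Given the labels $k(1),\dots,k(N)$, the variables $f(b_k,y^{(j)})$, $j\in J_k$, are i.i.d., lie in $[-1,1]$, and have mean $W_k(b_k)$. So for each cell with $N_k>0$, with conditional probability at least $1-\delta/(nK)$,
\begin{equation}\label{eq:local}
W_k(b_k)\le\frac1{N_k}\sum_{j\in J_k}f(b_k,y^{(j)})+r_k .
\end{equation}
By a union bound, \eqref{eq:global}, \eqref{eq:local}, and dispersion hold for all agents and cells with probability at least $1-3\delta$.

\emph{Discretization step.} Round $b_k$ to a grid point within distance $w_i$. By Lemma~\ref{lem:round}, the average in \eqref{eq:local} is at most $G_k+\tilde\varepsilon_k$. With \eqref{eq:constant}, this gives $V_k\le G_k+\Delta\tau_k+r_k+\tilde\varepsilon_k$. Also $V_k\le1$. Substitute the smaller of the two bounds into \eqref{eq:global}.
\end{proof}

\subsection{Recovering the original form of the bound}

For a coefficient $C\ge0$, consider the inequality
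\begin{equation}\label{eq:PS}
\tilde\ell_i\le\sum_k\frac{N_k}{N}G_k-U+2\sqrt{\frac2N\log\frac{2n}{\delta}}
+\sum_k\frac{N_k}{N}\min\bigl\{1,\;C\tau_k+\pi_k+r_k+\tilde\varepsilon_k\bigr\}.
\end{equation}
Here $\pi_k:=2\sqrt{\frac{2d_i}{N_k}\log\frac{eN_k}{d_i}}$, and $d_i$ is the pseudo-dimension of $\{u_i(\,\cdot\,,b,\,\cdot\,):b\in\mathcal{A}_i\}$. Theorem~6.8 of \citet{PS24} asserts \eqref{eq:PS} with $C=1$, with probability $1-4\delta$, for continuously differentiable bi-Lipschitz strategies. Their $\tilde\varepsilon_{i,\mathrm{Pdim}}$ is our $\pi_k+r_k$, and their $\tilde\varepsilon_{i,\mathrm{disp}}$ is our $\tilde\varepsilon_k$.

To cap each cell's error at $1$, they use the \emph{participation convention} $G_k\ge0$, on the grounds that the lowest bid is no worse than staying out \citep[Appendix~E.3]{PS24}. Part~(a) below uses the same convention. Theorem~\ref{thm:main} and part~(b) do not need it.

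\begin{corollary}\label{cor:PS}
Under Assumption~\ref{ass:interdependent}, with probability at least $1-3\delta$, inequality~\eqref{eq:PS} holds for every agent, even with $\pi_k$ deleted, in each of the following cases:
\begin{enumerate}
\item[(a)] $C=\Delta$, or a fortiori $C=2$, under the participation convention;
\item[(b)] $C=1$, whenever $\Delta\le1$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (a) follows from Theorem~\ref{thm:main}, because $\min\{1,G+x\}\le G+\min\{1,x\}$ for $G\ge0$.

Under the convention, (b) follows from (a). To dispense with the convention, repeat the proof of the theorem with $\bar V_k:=\frac1{N_k}\sum_{j\in J_k}f(\sigma(o^{(j)}),y^{(j)})$. Theorem~\ref{thm:hoeffding}, applied to $f(\sigma(o^{(j)}),y^{(j)})-f(\beta_i(o^{(j)}),y^{(j)})$, gives \eqref{eq:global} with $\bar V_k$ in place of $V_k$. Given the labels, the differences $f(b_k,y^{(j)})-f(\sigma(o^{(j)}),y^{(j)})$, $j\in J_k$, lie in $[-1,1]$ and have mean at least $-\tau_k$ by \eqref{eq:constant}. Theorem~\ref{thm:hoeffding} and rounding then give $\bar V_k\le G_k+\tau_k+r_k+\tilde\varepsilon_k$, with the same failure probabilities as before. Finally, $\bar V_k\le G_k+1$ because $\Delta\le1$.
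\end{proof}

The order of our steps also avoids a difficulty in the original proof. There, cell probabilities are replaced by frequencies through a lemma that is proved for deterministic weights but applied to weights that depend on the samples \citep[Appendix~E.3]{PS24}. The weights $V_k$ in \eqref{eq:global} are deterministic.

\section{The total variation coefficient for four mechanisms}\label{sec:mechanisms}

We now determine for which of the four mechanisms of \citet{PS24} the printed coefficient $C=1$ is valid. Their dispersion guarantees can be inserted into our bounds unchanged, and their pseudo-dimension guarantees are not needed for this.

\subsection{First-price single-item, discriminatory, and uniform-price auctions}

In these auctions, $m$ identical units are sold, with $m=1$ in the single-item case. An agent who wins $a$ units receives the value $\theta_i[1]+\dots+\theta_i[a]$, where $\theta_i\in[0,1]^m$, and pays an amount in $[0,a]$. Utilities are divided by $m$ to bring them into $[-1,1]$.

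\begin{theorem}
These three auctions have $\Delta\le1$. Hence Theorem~6.8 of \citet{PS24} holds for them as printed.
\end{theorem}

\begin{proof}
Fix the valuation and the opponents' bids. Suppose that a change of bid takes the agent from $a'$ units to $a$ units. Its value rises by at most $\max\{a-a',0\}$, and its payment falls by at most $a'$. Before normalization, it therefore gains at most $\max\{a,a'\}\le m$. Now apply Corollary~\ref{cor:PS}(b).
\end{proof}

\subsection{First-price combinatorial auction}

Here each agent has a value and a bid in $[0,1]$ for each nonempty bundle of $l$ items. The empty bundle has value and bid $0$. The auctioneer assigns disjoint bundles, one per agent, so as to maximize the sum of the accepted bids, and breaks ties in a fixed order. Each agent pays its accepted bid. Utilities lie in $[-1,1]$, and the participation convention holds whenever the grid contains the zero bid. Corollary~\ref{cor:PS}(a) gives $C=2$, and this cannot be improved.

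\begin{theorem}\label{thm:sharp}
For every $C\in[0,2)$ there is a two-agent first-price combinatorial auction, with a bounded prior density, identity strategies, one-cell partitions, and grids containing the zero bid, that has the following property. For every fixed $\delta$, Assumption~\ref{ass:interdependent} holds for all large $N$, but \eqref{eq:PS} fails for agent~$1$ with probability tending to $1$ as $N\to\infty$.
\end{theorem}

The full proof is in Appendix~\ref{app:sharp}. The idea is as follows. Most of the time, agent~1 earns a small profit by bidding almost $1$ on any single item. With a small probability $t$, the opponent competes only for one item, which agent~1's observation identifies. If agent~1's high bid is on that item, the bid is not accepted, and the agent wins a valuable bundle almost for free. If the high bid is on another item, the agent pays almost $1$ for something worthless. The observation is thus worth almost $2t$, although the conditional priors are only $t$ apart.

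\section{Conclusions and future research}

An upper confidence bound on the utility loss requires the analysis of only one deviation. This gives short proofs of both verification theorems of \citet{PS24}, with the total variation coefficient corrected, and removes the pseudo-dimension from their bounds.

Like those theorems, our results are one-sided and concern a mechanism, a profile, and partitions that are fixed before sampling. They do not say by how much the estimator can overstate the loss. Nor do they hold simultaneously over a class of mechanisms, as the bounds of \citet{BSV19} do. Uniform convergence remains useful for both purposes. A natural next question is how to choose the partitions from the same samples at little extra cost.

\appendix

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

This appendix shows only that the coefficient $2$ is necessary. None of the upper bounds depends on it.

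\begin{proof}
Choose $l\ge3$ with $2-5/l>C$, and put
\[
m=2^l-1,\qquad p=1-\frac1l,\qquad t=\frac1{3l},\qquad\gamma=\frac tl .
\]
Let $\mathcal{O}_i=\Theta_i=[0,1]^m$, and let both strategies be the identity.

\emph{The prior.} Let $o_1$ be uniform. Cut the cube into $l$ slabs of equal volume, and let $a\in[l]$ be the index of the slab that contains $o_1$. Given $o_1$, a state $z$ equals $a$ with probability $t$ and equals $0$ otherwise. Independently, draw $\xi_1,\dots,\xi_l$ i.i.d.\ uniformly from $(\frac{\gamma}{2l},\frac{\gamma}{l})$, and write $\xi(S)=\sum_{s\in S}\xi_s<\gamma$. Define $\theta_1$ and $o_2=\theta_2=c$ by
\[
\begin{array}{lll}
z=0:&\quad\theta_1[S]=\ind\{|S|=1\},&\quad c[S]=\xi(S)+p\,\ind\{S=[l]\},\\[3pt]
z\ne0:&\quad\theta_1[S]=\ind\{S=[l]\setminus\{z\}\},&\quad c[S]=\xi(S)+p\,\ind\{z\in S\}.
\end{array}
\]
The conditional laws of $(\theta_1,o_2)$ given $o_1$ share a component of mass $1-t$. So the single cell of agent~1 has $\tau_1\le t$.

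The bid $c$ is strictly increasing under inclusion, so agent~2 receives every item that agent~1 does not. With a bid $b$, agent~1 therefore receives a bundle $S$, possibly empty, that maximizes the \emph{score} $b[S]-h(S)$, where
\[
h(S):=c\bigl[[l]\bigr]-c\bigl[[l]\setminus S\bigr]=
\begin{cases}
\xi(S)+p\,\ind\{S\ne\emptyset\}&\text{if }z=0,\\
\xi(S)+p\,\ind\{z\in S\}&\text{if }z\ne0.
\end{cases}
\]
For $S\ne S'$, the difference $h(S)-h(S')$ contains an independent term $\pm\xi_s$. It thus has a bounded density given $z$.

\emph{An informed bid.} Let $V:=\sup_\sigma\tilde u_1(\sigma)$. Consider bidding $p+\gamma$ on $\{a\}$, $2\gamma$ on $[l]\setminus\{a\}$, and $0$ elsewhere. In state $0$, only $\{a\}$ has a positive score, and the utility is $1-p-\gamma$. In state $a$, only $[l]\setminus\{a\}$ has a score above $\gamma$, and the utility is $1-2\gamma$. Hence
\[
V\ge(1-t)(1-p)+t-2\gamma .
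\]

\emph{Constant bids.} Let $W$ be the supremum of $\tilde u_1$ over constant strategies. Fix a bid $b$ and condition on $\xi$. The state is $0$ with probability $1-t$, and each other state has probability $t/l$. Almost surely, $b[S]-\xi(S)$ has a unique maximizer $S^*$ among the nonempty bundles.

Suppose first that the utility in state $0$ is positive. Then $S^*$ is a singleton $\{s\}$ with $b[S^*]-\xi(S^*)\ge p$, and that utility is at most $1-p$. In each state $z\notin\{0,s\}$, the bundle $S^*$ again has the strictly highest score. It is worthless there because $l\ge3$, so the utility is at most $-p$. In state $s$, the utility is at most $1$. The expected utility is therefore at most
\[
(1-t)(1-p)+t\Bigl(\frac1l-\frac{l-1}{l}\,p\Bigr)=(1-t)(1-p)+t-t(p+p^2).
\]
If instead the utility in state $0$ is not positive, the expected utility is at most $t$. The displayed bound covers this case too, since $(1-t)(1-p)=3t(1-t)\ge2t$. So it bounds $W$, and
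\[
V-W\ge t(p+p^2)-2\gamma\ge\Bigl(2-\frac5l\Bigr)t>Ct .
\]

\emph{A bounded density.} Replace each $x\in\{\theta_1,\theta_2,o_2\}$ by $(1-\zeta)x+\zeta X$, with a fresh uniform $X\in[0,1]^m$ each time. The prior now has a density bounded by $\zeta^{-3m}$, and still $\tau_1\le t$. For small $\zeta$, agent~2's bid remains strictly increasing, so the allocation is still determined by the scores. Each difference $h(S)-h(S')$ moves by at most $2\zeta$ and keeps a bounded density. Uniformly over bids and states, the allocation thus changes with probability $O(\zeta)$, while each value moves by at most $\zeta$. Hence $V$ and $W$ change by $O(\zeta)$. Fix $\zeta>0$ so small that $V-W>Ct$ still holds.

\emph{Dispersion.} An agent's utility is $1$-Lipschitz in its bid on each set where its bundle is constant. For agent~2, take $v_1=N$. For agent~1, a ball of radius $w$ around $b$ meets two such sets only if $h(S)-h(S')$ is within $w$ of $b[S]-b[S']$ for some $S\ne S'$. Apply the Glivenko--Cantelli theorem to these finitely many differences, whose densities are bounded. With probability tending to $1$, for all $b$ at once, this happens for at most $AwN$ samples, where the constant $A$ does not depend on $w$ or $N$. So for $w\le1/A$ and large $N$, Assumption~\ref{ass:interdependent} holds, and agent~1 has grid error at most $(1+2A)w$. Fix such a $w$ with $V-W>Ct+(1+2A)w$, and fix $w$-grids that contain the zero bid.

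\emph{The limit.} Let $N\to\infty$. By the law of large numbers, $U\to\tilde u_1(\beta_1)$, and the maximum $G_1$ over the finite grid converges to a number that is at most $W$. All square-root terms in \eqref{eq:PS} tend to $0$. This includes $\pi_1$, since the pseudo-dimension of this auction is finite \citep[Appendix~B.2]{PS24}. Almost surely, the upper limit of the right side of \eqref{eq:PS} is therefore at most
\[
W-\tilde u_1(\beta_1)+Ct+(1+2A)w<V-\tilde u_1(\beta_1)=\tilde\ell_1 .
\]
Thus \eqref{eq:PS} fails with probability tending to $1$.
\end{proof}

\end{document}
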